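\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\title{When is a matrix-F time series a sequence of realized covariance matrices?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
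\maketitle

\begin{abstract}
Dynamic models for realized covariance (RCOV) matrices are usually specified without a price process. We ask whether the conditional BEKK matrix-F (CBF) model is the exact law of the RCOV matrices of some driftless stochastic volatility model whose volatility is independent of the Brownian motion. For a stationary CBF model of dimension $n$ with first degrees of freedom $\nu_1>2n$, we construct such a realization at every sufficiently high sampling frequency, provided that an influence rate of the recursion vanishes. This covers almost every model with two or more GARCH matrices. The CBF-HAR model is realizable without the restriction $\nu_1>2n$. In contrast, a first-order model whose two coefficient matrices are invertible and not proportional has no realization, whatever the frequency, the intra-day volatility pattern or the scale-equivariant estimator. For diagonal models of any order with invertible leading matrices and $\nu_1>2n$, a rank condition decides between these two alternatives. Diagonal long memory extensions with weights summing to at most one are never realizable. In the realizations that we construct, the integrated covariance matrix has a closed-form filter.
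\end{abstract}

\section{Introduction}

A realized covariance (RCOV) matrix $Y_t$ is a sum of outer products of intra-day returns. It estimates the integrated covariance matrix $Y_t^*$ of day $t$, with a sampling error whose theory is due to Barndorff-Nielsen and Shephard (2002, 2004). Forecasting models, however, usually prescribe the law of $Y_t$ given its own past. Examples are the conditional autoregressive Wishart (CAW) model of Golosnoy et al.\ (2012), the score-driven model of Opschoor et al.\ (2018), and the conditional BEKK matrix-F (CBF) model of Zhou, Jiang, Zhu and Li (2019), which is our starting point.

The two descriptions need not be compatible. In the forecasting model, the whole of $Y_t$ drives the future. In a stochastic volatility model without leverage, the sampling error in $Y_t$ has no effect on the future. The likelihood theory and the diagnostic tests of Zhou et al.\ (2019) take the CBF model to be correctly specified, so it matters whether any such price process can make this assumption true.

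Earlier links between the two kinds of model are mostly approximate or of second order. Nelson (1990) obtained diffusion limits of GARCH models, and Wang (2002) showed that the corresponding experiments are not asymptotically equivalent. Drost and Werker (1996), Barndorff-Nielsen and Shephard (2002) and Meddahi (2003) derived weak GARCH and ARMA representations. The closest exact result is that of Windle and Carvalho (2014), who extended Uhlig (1997). Their state-space model has matrix-F predictive laws, and it amounts to a first-order scalar CBF model with zero intercept, tied coefficients and exactly $\nu_1$ returns per day. As they point out, its latent process does not revert to a mean. Ahn et al.\ (2024) obtain mean reversion in one dimension by letting the observations feed back into the state. Hansen and Tong (2026) note that the GARCH recursion is not a posterior mean without further assumptions.

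This paper has three results. First, we show that a CBF model with $\nu_1>2n$ is exactly the RCOV process of a stationary stochastic volatility model, at all high sampling frequencies, if a quantity that we call its influence rate vanishes. No conjugacy and no relation between the coefficients and the degrees of freedom is needed. The task is to remove Wishart noise from a joint density in arbitrarily many matrix variables and keep it nonnegative, at a noise level that does not depend on the sample size. We do this by cutting the likelihood into overlapping windows, each raised to a small power.

Second, we give a necessary condition which allows any intra-day volatility pattern and any scale-equivariant estimator. It excludes every CAW model with an ARCH effect, so the heavy tail of the matrix-F distribution plays an essential part.

Third, we apply the two conditions to the models used in practice. The CBF model with heterogeneous autoregressive (HAR) dynamics is always realizable, while diagonal fractional extensions are not. If $\nu_1>2n$ and the leading coefficient matrices are invertible, a first-order model is realizable exactly when its two matrices are proportional, and a diagonal model of any order is realizable exactly when a rank condition holds.

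Some of the tools have precedents. Runggaldier and Spizzichino (2001) used inverse Laplace transforms to construct finite-dimensional filters. Our positivity lemma is a uniform matrix version of the idea behind Post--Widder inversion (Widder, 1941). The extraction of independent noise from a dependent process was studied for binary processes by Broman et al.\ (2006).

Section 2 defines the problem. Section 3 gives the general criteria, and Section 4 applies them to special CBF models. Section 5 considers the models fitted by Zhou et al.\ (2019), and Section 6 concludes. All proofs are in the Appendix.

We write $\Sy$ for the real symmetric $n\times n$ matrices, $\PP$ for the positive definite ones, $\le$ for the positive semidefinite order, $\circ$ for the entrywise product, and $\one$ for a vector of ones. For linear maps on $\Sy$, $\Phi\le\Phi'$ means that $\Phi(X)\le\Phi'(X)$ for all $X\ge0$, and $\Phi$ is called positive if $0\le\Phi$. The Wishart law with mean $mV$ is $W(m,V)$.

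\section{Model and Realizability}

\subsection{Model specification}

Let $\cG_t=\sigma(Y_s;s\le t)$, let $\nu_1,\nu_2>n+1$, and put
\[
\alpha=\frac{\nu_2}{2},\qquad \beta=\frac{\nu_1}{2},\qquad p=\alpha+\beta,\qquad \kappa=\frac{n+1}{2},\qquad c=\frac{\nu_2-n-1}{\nu_1}.
\]
In the CBF model, the density of $Y_t$ given $\cG_{t-1}$ is a constant multiple of
\begin{equation}\label{dens}
(\det S_t)^{\alpha}(\det y)^{\beta-\kappa}\det(S_t+y)^{-p},\qquad y\in\PP.
\end{equation}
Here $S_t=c\Sigma_t$, and the conditional mean $\Sigma_t$ satisfies
\begin{equation}\label{bekk}
\Sigma_t=\Omega+\sum_{i=1}^P\sum_{k=1}^KA_{ki}Y_{t-i}A_{ki}'+\sum_{j=1}^Q\sum_{k=1}^KB_{kj}\Sigma_{t-j}B_{kj}',\qquad\Omega\in\PP .
\end{equation}
We call the $A_{ki}$ ARCH matrices and the $B_{kj}$ GARCH matrices. The CBF-HAR model has $P=22$ and $Q=0$. The following assumption is in force except in Section \ref{seclong}.

\begin{ass}
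The process $\{Y_t\}_{t\in\mathbb Z}$ is strictly stationary and satisfies (\ref{dens})--(\ref{bekk}).
\end{ass}

Theorem 2.1 of Zhou et al.\ (2019) provides such a process when $\sum_{k,i}A_{ki}^{\otimes2}+\sum_{k,j}B_{kj}^{\otimes2}$ has spectral radius less than one.

Let $\cA_i(X)=c\sum_kA_{ki}XA_{ki}'$ and $\cB_j(X)=\sum_kB_{kj}XB_{kj}'$. Along a path $\{y_t\}$ we write
\begin{equation}\label{rec}
S_t=c\Omega+\sum_{i=1}^P\cA_i(y_{t-i})+\sum_{j=1}^Q\cB_j(S_{t-j}),\qquad U_t=S_t+y_t.
\end{equation}
The responses of $S_{t+j}$ to a change in $S_t$ and to a change in $y_t$ are the positive maps $\Gamma_j$ and $\Psi_j$ given by
\[
\Gamma_0=\mathrm{id},\qquad\Gamma_j=\sum_{i=1}^{\min(j,Q)}\cB_i\Gamma_{j-i},\qquad\Psi_j=\sum_{i=1}^{\min(j,P)}\Gamma_{j-i}\cA_i\qquad(j\ge1).
\]

\subsection{Realizability}

We use a narrow definition for existence results and a broad one for non-existence results.

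\begin{dfn}\label{d1}
The process $\{Y_t\}$ is \emph{$m$-realizable} if there is a strictly stationary $\PP$-valued process $\{Y_t^*\}$ such that $\{Y_t\}$ has the same law as
\[
\Big\{\sum_{i=1}^mr_{ti}r_{ti}'\Big\},\qquad r_{ti}=(Y_t^*/m)^{1/2}\eta_{ti},
\]
where the $\eta_{ti}$ are i.i.d.\ $N(0,I_n)$ and independent of $\{Y_t^*\}$. It is \emph{realizable} if it is $m$-realizable for all sufficiently large $m$.
\end{dfn}

The $r_{ti}$ are the equally spaced returns of a continuous martingale whose spot covariance matrix is $Y_t^*$ throughout day $t$.

\begin{dfn}\label{d2}
The process $\{Y_t\}$ is \emph{weakly realizable} if, for some $N$, it has the same law as $\{H_t(V,\eta_t)\}$. Here $V$ is any random element, the $\eta_t$ are i.i.d.\ $N(0,I_N)$ and independent of $V$, and the measurable maps $H_t$ satisfy $H_t(v,\lambda\eta)=\lambda^2H_t(v,\eta)$ for $\lambda>0$.
\end{dfn}

In Definition \ref{d2}, $V$ may contain a whole spot volatility path, the trading times and the jump times. A day's returns may be any $V$-dependent linear function of $\eta_t$, which permits centered Gaussian jumps and microstructure noise. The estimator may be any function of that day's returns which is homogeneous of degree two, such as a realized kernel. An $m$-realizable process is weakly realizable with $N=mn$.

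\begin{rem}
Both definitions exclude drift and leverage. Some exogeneity is needed for the question to have content. The matrix-F law is a mixture of Wishart laws, so for integer $\nu_1$ every CBF model could be generated by letting the volatility depend on past sampling errors.
\end{rem}

\section{General Criteria}

Run (\ref{rec}) from arbitrary $S_0,\dots,S_{1-Q}\in\PP$ along arbitrary $y_{1-P},\dots,y_\ell\in\PP$. Let $\dot S_t$ be the part of $S_t$ that is due to $S_0,\dots,S_{1-Q}$. That is, $\dot S_t=S_t$ for $t\le0$ and $\dot S_t=\sum_j\cB_j(\dot S_{t-j})$ for $t\ge1$. Define
\begin{equation}\label{infl}
\cI(\ell)=\sup\sum_{t=1}^{\ell}\tr\big[(S_t^{-1}-U_t^{-1})\dot S_t\big],
\end{equation}
where the supremum is over all these initial values and paths. Since $0\le\dot S_t\le S_t\le U_t$, each term lies in $[0,n]$. Restarting the recursion at a later time can only increase $\dot S_t$, so $\cI$ is subadditive. Hence the \emph{influence rate}
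\[
\iota=\lim_{\ell\to\infty}\cI(\ell)/\ell
\]
exists. A term in (\ref{infl}) is sizable only when the initial state still matters and the new observation is not negligible. The rate therefore vanishes when sizable observations wash out the initial state.

Our main theorem is the following.

\begin{thm}\label{main}
(i) If $Q=0$, the CBF model is realizable.

(ii) Let $Q\ge1$ and $\nu_1>2n$. There is $\varepsilon>0$, depending only on $(n,Q,\nu_1)$, such that the CBF model is realizable whenever $(\nu_1+\nu_2)\iota<\varepsilon$. In particular, it is realizable if $\iota=0$.
\end{thm}

The next theorem goes in the opposite direction.

\begin{thm}\label{nec}
Suppose that the CBF model is weakly realizable, with $N$ as in Definition \ref{d2}.

(i) For almost every value of $\{Y_t\}_{t<0}$, all $0\le s<T$ and all continuations $y_0,\dots,y_T\in\PP$,
\begin{equation}\label{slope}
\sum_{t=s+1}^T\tr\big[(\alpha S_t^{-1}-pU_t^{-1})\Psi_{t-s}(y_s)\big]\le\frac N2+n\alpha .
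\end{equation}

(ii) If $A_{11}$ is invertible and is the only nonzero ARCH matrix, then $(\nu_1+\nu_2)\iota\le n\nu_1$.
\end{thm}

Thus, for models with one invertible ARCH matrix and $\nu_1>2n$, the single number $(\nu_1+\nu_2)\iota$ controls realizability from both sides, although the two thresholds differ.

\begin{rem}\label{caw}
No CAW model with a nonzero ARCH matrix is weakly realizable. The proof of Theorem \ref{nec}(i) bounds from above the derivative of the log-likelihood along $\lambda\mapsto\lambda y_0$. For the CAW model, the only term of this derivative that involves $y_T$ is $\beta\tr(\Sigma_T^{-1}y_T\Sigma_T^{-1}\partial_\lambda\Sigma_T)$. It is unbounded in $y_T$ when $T$ is the lag of a nonzero ARCH matrix.
\end{rem}

When a realization exists, the CBF model also gives exact inference on the integrated covariance matrix.

\begin{thm}\label{filter}
Suppose that the CBF model is $m$-realizable with $m>\nu_1+n-1$, and identify $Y_t$ with $\sum_ir_{ti}r_{ti}'$. Then the law of $\{Y_t^*\}$ is unique, and $E(Y_t^*\mid\cG_{t-1})=\Sigma_t$. Given $\cG_t$, the matrix $m(Y_t^*)^{-1}$ is distributed as the sum of two independent matrices with laws
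\[
W\big(\nu_1+\nu_2,(c\Sigma_t+Y_t)^{-1}\big)\qquad\text{and}\qquad W\big(m-\nu_1,Y_t^{-1}\big).
\]
\end{thm}

\section{Special CBF Models}

\subsection{The full CBF model}

Theorem \ref{main}(i) covers the CBF-HAR model with arbitrary coefficient matrices. When GARCH matrices are present, their number matters.

\begin{thm}\label{full}
(i) Let $P=Q=K=1$, with $A_{11}$ and $B_{11}$ invertible. If $A_{11}$ is a scalar multiple of $B_{11}$ and $\nu_1>2n$, the model is realizable. If $A_{11}$ is not a scalar multiple of $B_{11}$, the model is not weakly realizable.

(ii) Let $KQ\ge2$. Outside a proper algebraic subset of the coefficient matrices, $\iota=0$. These models are realizable if $\nu_1>2n$.
\end{thm}

The contrast has a geometric source. A single GARCH matrix carries each direction of the state forward without mixing it with the others. If the ARCH matrix is not aligned with it, a long run of large observations can leave one portfolio's variance untouched. Two generic GARCH matrices mix all directions, and this becomes impossible.

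\subsection{The diagonal CBF model}

Let all $A_{ki}$ and $B_{kj}$ be diagonal, with $A_{11}$ and $B_{11}$ invertible. We put assets $a$ and $b$ in the same \emph{class} if
\[
\frac{B_{kj,aa}}{(B_{11,aa})^j}=\frac{B_{kj,bb}}{(B_{11,bb})^j}\qquad\text{for all }k,j.
\]
For a class $C$, let $v_{ki}^C=\big(A_{ki,aa}/(B_{11,aa})^i\big)_{a\in C}$.

\begin{thm}\label{diag}
For such a diagonal model, consider the condition
\begin{equation}\label{rank}
\one\in\mathrm{span}\{v_{ki}^C:k\le K,\ i\le P\}\qquad\text{for every class }C.
\end{equation}
If (\ref{rank}) holds and $\nu_1>2n$, the model is realizable. If (\ref{rank}) fails, the model is not weakly realizable.
\end{thm}

For these models with $\nu_1>2n$, realizability and weak realizability are therefore equivalent. Condition (\ref{rank}) holds if all coefficient matrices are scalar. It also holds if all classes are singletons, which is the generic case when $KQ\ge2$. When $K=Q=1$ there is a single class, and a generic model satisfies (\ref{rank}) exactly when $P\ge n$.

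\subsection{The long memory CBF model}\label{seclong}

Zhou et al.\ (2019) suggest fractional integration as an alternative to the HAR structure. A diagonal model of this kind has the form
\begin{equation}\label{long}
\Sigma_t=\Omega+\sum_{j=1}^\infty\Pi_j\circ Y_{t-j},\qquad\Omega\in\PP,\quad\Pi_j\ge0 .
\end{equation}

\begin{thm}\label{lm}
Let $\{Y_t\}_{t\in\mathbb Z}$ be any process, stationary or not, which satisfies (\ref{dens}) and (\ref{long}) with an almost surely convergent series. Suppose that, for some asset $a$,
\[
\sum_j\Pi_{j,aa}\le1\qquad\text{and}\qquad\sum_je^{\theta j}\,\Pi_{j,aa}=\infty\quad\text{for all }\theta>0.
\]
Then $\{Y_t\}$ is not weakly realizable.
\end{thm}

Hyperbolic weights are thus excluded. By Theorem \ref{main}(i), every stationary model obtained by truncating them is realizable.

\section{Applications}

The criteria can be checked on the point estimates reported by Zhou et al.\ (2019). All their fitted models have $\nu_1>2n$, where $n$ is the dimension of the fitted matrix. Each fitted HAR model is realizable by Theorem \ref{main}(i).

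Their diagonal model for three stocks has one ARCH matrix and three GARCH matrices. The ratios $B_{13,aa}/(B_{11,aa})^3$ are $2.68$, $2.14$ and $2.29$. The classes are singletons, so the model is realizable by Theorem \ref{diag}. The classes are also singletons in their models for the factor matrices of the financial, health care and consumer discretionary sectors.

The model for the industrial sector is of first order, with ratios $A_{11,aa}/B_{11,aa}$ equal to $1.12$ and $0.97$. It is not weakly realizable. This is a statement about the fitted law, and the difference between the two ratios may well be sampling variation. Theorem \ref{full}(i) identifies proportionality as the restriction to impose or test.

\section{Concluding Remarks}

We have determined, for the main families of CBF models, whether they can be the law of realized covariance matrices under exogenous volatility. The answer depends on how the recursion forgets, and it separates specifications that are often treated as interchangeable.

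The results have limits. The sampling frequency above which a realization exists is not explicit. The positive results with $Q\ge1$ require $\nu_1>2n$. Our two criteria do not decide every non-diagonal model; for example, we do not classify those with $K=Q=1<P$. Finally, the negative results concern exact equality in law and use extreme paths, so they do not imply that the excluded models forecast badly.

\appendix
\section{Proofs}

\subsection{Two lemmas on Laplace transforms}

A function on $\PP^r$ is called a \emph{Laplace transform} if it equals $\int\exp\{-\sum_j\tr(h_jx_j)\}\,\mu(dh)$ for a positive measure $\mu$ on $r$-tuples of positive semidefinite matrices. The measure is unique. This class is closed under products. It is also closed under $\PP$-valued affine substitutions with positive linear parts, because the adjoint of a positive map is positive. For $a>(n-1)/2$, the function $(\det x)^{-a}$ is the Laplace transform of a constant multiple of the density $(\det h)^{a-\kappa}$ on $\PP$ (Muirhead, 1982, Chapter 2).

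Let $\TT=\PP+\ii\Sy$. For $\zeta=x+\ii u\in\TT$, put $\zeta^\sharp=x+ux^{-1}u$. Diagonalizing $x^{-1/2}ux^{-1/2}$ gives
\begin{equation}\label{basic}
\re(\zeta^{-1})=(\zeta^\sharp)^{-1},\qquad|\det\zeta|\ge\det\re\zeta .
\end{equation}
Powers of $\det$ are defined on the convex set $\TT$ by continuation from $\PP$.

For a tuple $\zeta$ of elements of $\TT$, let $\langle\zeta\rangle$ be the least $\lambda\ge1$ such that $\re\zeta_j\ge\lambda^{-1}I$ and $\zeta_j^\sharp\le\lambda I$ for all $j$. This function is locally bounded, and $\langle I+\ii\tau\rangle=1+\max_j\|\tau_j\|^2$ in the spectral norm. Operations on tuples are taken componentwise.

Let $g$ be holomorphic on $\TT^Q\times\TT^r$ and positive on $\PP^Q\times\PP^r$. For $(z,y)\in\PP^Q\times\PP^r$, set
\[
g_{z,y}(\zeta,\omega)=\frac{g(z^{1/2}\zeta z^{1/2},\,y^{1/2}\omega y^{1/2})}{g(z,y)}.
\]
We call $g$ \emph{$(\epsilon,b)$-moderate} if $|g_{z,y}(\zeta,\omega)|\le\langle\zeta\rangle^\epsilon\langle\omega\rangle^b$ for all $z,y,\zeta,\omega$.

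\begin{lem}\label{pos}
Let $\beta>n$ or $Q=0$. There is $\epsilon_0=\epsilon_0(n,Q,\beta)>0$ with the following property. For all $r$ and $b$ there is $\gamma_0$ such that, for every $\gamma\ge\gamma_0$ and every $(\epsilon_0,b)$-moderate $g$,
\[
\phi(z,y)=g(z,y)\prod_{j=1}^Q(\det z_j)^{-\beta}\prod_{i=1}^r(\det y_i)^{-\gamma}
\]
is a Laplace transform.
\end{lem}

It is essential that $\epsilon_0$ does not depend on $r$ or $b$.

\begin{proof}
\emph{Step 1: the kernels.} For $a>n$, the function $\det(I+\ii\tau)^{-a}$ is integrable on $\Sy$. Indeed, in terms of the eigenvalues $\lambda_i$ of $\tau$, its modulus is $\prod_i(1+\lambda_i^2)^{-a/2}$, and the Jacobian $\prod_{i<j}|\lambda_i-\lambda_j|$ is at most $\prod_i(1+\lambda_i^2)^{(n-1)/2}$. By Fourier inversion of the formula for $(\det x)^{-a}$, the integral of $e^{\ii a\tr\tau}\det(I+\ii\tau)^{-a}$ is positive. Let $w_a(\tau)$ be this function divided by its integral.

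After the substitution $\tau=u/\sqrt a$, the unnormalized function tends to $e^{-\tr u^2/2}$ as $a\to\infty$. Its modulus $\det(I+u^2/a)^{-a/2}$ decreases in $a$. Dominated convergence gives, for all $b$ and all $\delta>0$,
\begin{equation}\label{approx}
\int|w_a|\to1,\qquad\int_{\|\tau\|>\delta}(1+\|\tau\|^2)^b|w_a(\tau)|\,d\tau\to0\qquad(a\to\infty).
\end{equation}

\emph{Step 2: the choice of $\epsilon_0$.} For $Q=0$, take any $\epsilon_0>0$. For $Q\ge1$, we claim that some $\epsilon_0\in(0,(\beta-n)/2)$ satisfies
\begin{equation}\label{quarter}
\Big|\int\varphi(I+\ii\tau)\prod_{j=1}^Qw_\beta(\tau_j)\,d\tau-1\Big|\le\frac14
\end{equation}
for all holomorphic $\varphi$ on $\TT^Q$ with $\varphi(I)=1$ and $|\varphi(\zeta)|\le\langle\zeta\rangle^{\epsilon_0}$. Otherwise, there are violating functions with exponents tending to zero. By Montel's theorem, a subsequence converges locally uniformly. The limit has modulus at most one and value one at $I$, so it is constant by the maximum principle. The function $\langle I+\ii\tau\rangle^{\epsilon}\prod_j|w_\beta(\tau_j)|$ is integrable when $\beta-2\epsilon>n$. Hence the integrals tend to one along the subsequence, a contradiction.

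\emph{Step 3: the choice of $\gamma_0$.} Fix $r$ and $b$, and put
\[
\Theta(g,z,y)=\iint g_{z,y}(I+\ii\tau,I+\ii\sigma)\prod_jw_\beta(\tau_j)\prod_iw_\gamma(\sigma_i)\,d\tau\,d\sigma .
\]
The functions $g_{z,y}$ share the bound $\langle\zeta\rangle^{\epsilon_0}\langle\omega\rangle^b$, so they are equicontinuous on compact sets. Replace $I+\ii\sigma$ by $I$ in the integrand. The contribution of large $\tau$ to the error is uniformly small, by the integrability in Step 2. For bounded $\tau$, equicontinuity and (\ref{approx}) apply. Thus the error tends to zero as $\gamma\to\infty$, uniformly in $(g,z,y)$. In view of (\ref{quarter}), there is $\gamma_0>n+2b$ such that $|\Theta-1|\le1/2$ for all $\gamma\ge\gamma_0$ and all $(g,z,y)$.

\emph{Step 4: inversion.} Write $x=(z,y)$, and let $a_j\in\{\beta,\gamma\}$ be the exponent attached to $x_j$. The substitution $u_j=x_j^{1/2}\tau_jx_j^{1/2}$ shows that
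\begin{equation}\label{L1}
\int|\phi(x+\ii u)|\,du\le\mathrm{const}\cdot g(x)\prod_j(\det x_j)^{\kappa-a_j}.
\end{equation}
This bound is locally uniform in $x$. By Cauchy's theorem, the continuous function
\[
k(h)=\int\exp\Big\{\sum_j\tr h_j(x_j+\ii u_j)\Big\}\phi(x+\ii u)\,du,\qquad h\in\Sy^{Q+r},
\]
does not depend on $x\in\PP^{Q+r}$. It is real, because $\phi(\bar\zeta)=\overline{\phi(\zeta)}$.

Suppose that $v'h_jv<0$ for some $j$ and $v$. Take $x_j=I+Lvv'$, let the other components be $I$, and send $L\to\infty$. Since $g$ is moderate, the bound (\ref{L1}) grows at most polynomially, while the exponential factor decays. Hence $k(h)=0$.

If all $h_j\in\PP$, take $x_j=a_jh_j^{-1}$. The substitution above shows that $k(h)$ is a positive multiple of $\Theta(g,z,y)$. So $k(h)>0$ by Step 3.

Thus $k\ge0$, and $k$ is supported on the positive semidefinite tuples. A continuous integrable function with a nonnegative Fourier transform has an integrable Fourier transform. Fourier inversion applied to $u\mapsto\phi(x+\ii u)$ now shows that $\phi$ is the Laplace transform of a positive multiple of $k$.
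\end{proof}

\begin{lem}\label{mod}
Regard $G=\prod_{t=1}^\ell\det S_t/\det U_t$ as a function of $z=(S_0,\dots,S_{1-Q})$ and $y=(y_{1-P},\dots,y_\ell)$. For every $a>0$, the function $G^a$ is $(a\cI(\ell),2n\ell a)$-moderate.
\end{lem}

\begin{proof}
Let $\zeta=X+\sum_jR_j\zeta_jR_j'$, with $X\in\PP$, real matrices $R_j$ and $\zeta_j=x_j+\ii u_j\in\TT$. Then
\begin{equation}\label{schwarz}
\zeta^\sharp\le X+\sum_jR_j\zeta_j^\sharp R_j'.
\end{equation}
This is the Schwarz inequality of Lieb and Ruskai (1974). To check it, conjugate the positive semidefinite matrices
$\left(\begin{smallmatrix}x_j&u_j\\u_j&u_jx_j^{-1}u_j\end{smallmatrix}\right)$
by $\diag(R_j,R_j)$, add them and $\diag(X,0)$, and take a Schur complement.

Each $S_t$ with $t\ge1$ has this form as a function of $(z,y)$. In particular, $G^a$ is holomorphic. Use a tilde for values at $(z^{1/2}\zeta z^{1/2},y^{1/2}\omega y^{1/2})$, and put $\lambda=\langle\zeta\rangle$ and $\mu=\langle\omega\rangle$. Then $\re\tilde y_t\ge y_t/\mu$ and $\tilde y_t^\sharp\le\mu y_t$, and (\ref{schwarz}) gives
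\[
\tilde S_t^\sharp\le S_t(\lambda z,\mu y)\le\mu S_t(\lambda z,y).
\]
By (\ref{basic}),
\[
\Big|\frac{\det\tilde U_t}{\det\tilde S_t}\Big|=|\det\tilde y_t|\,\big|\det(\tilde y_t^{-1}+\tilde S_t^{-1})\big|
\ge\mu^{-2n}\det y_t\,\det\big(y_t^{-1}+S_t(\lambda z,y)^{-1}\big).
\]
Multiplying over $t$ gives $|\tilde G|\le\mu^{2n\ell}G(\lambda z,y)$. The derivative of $\log G(\lambda z,y)$ with respect to $\log\lambda$ is the sum in (\ref{infl}), evaluated at $(\lambda z,y)$. Hence $G(\lambda z,y)\le\lambda^{\cI(\ell)}G(z,y)$.
\end{proof}

\subsection{Proofs for Section 3}

\begin{proof}[Proof of Theorem \ref{main}]
Condition on $\cG_0$ and fix $T$. By (\ref{dens}), the density of $(Y_1,\dots,Y_T)$ is a constant multiple of $F(y)\prod_t(\det y_t)^{m/2-\kappa}$, where
\begin{equation}\label{F}
F(y)=\prod_{t=1}^T\Big(\frac{\det S_t}{\det U_t}\Big)^p(\det S_t)^{-\beta}(\det y_t)^{-(m-\nu_1)/2}.
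\end{equation}
We show that $F$ is a Laplace transform for all $m$ above a threshold that depends neither on $T$ nor on the past.

Consider (ii), and put $\varepsilon=2\epsilon_0/Q$. Then $pQ\iota<\epsilon_0$. So we can fix an integer $q$ such that $\ell=qQ$ satisfies $(p/q)\cI(\ell)\le\epsilon_0$. For each multiple $s$ of $Q$ with $-\ell<s<T$, let $s^+=\max(s,0)$ and
\[
g_s=\prod_{s^+<t\le\min(s+\ell,T)}\Big(\frac{\det S_t}{\det U_t}\Big)^{p/q}.
\]
Each $t\in\{1,\dots,T\}$ occurs in exactly $q$ of these products.

Regard $g_s$ as a function of the free variables $S_{s^+},\dots,S_{s^++1-Q}$ and $y_t$, $s^+-P<t\le\min(s+\ell,T)$. By Lemma \ref{mod} and the monotonicity of $\cI$, it is $(\epsilon_0,2npQ)$-moderate. It has at most $\ell+P$ variables $y_t$. Lemma \ref{pos} therefore gives one $\gamma$, independent of $s$ and $T$, such that
\[
\phi_s=g_s\prod_{j=0}^{Q-1}(\det S_{s^+-j})^{-\beta}\prod_{s^+-P<t\le\min(s+\ell,T)}(\det y_t)^{-\gamma}
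\]
is a Laplace transform in the free variables. Now substitute their actual values. Those with nonpositive indices are constants, and the others are affine in $(y_1,\dots,y_T)$ with positive linear parts. So $\prod_s\phi_s$ is a Laplace transform in $(y_1,\dots,y_T)$.

For $t\ge1$, this product contains $(\det S_t)^{-\beta}$ at most once and $(\det y_t)^{-\gamma}$ at most $\ell+P$ times. Suppose that
\[
m>\nu_1+2(\ell+P)\gamma+n-1 .
\]
Then, up to a constant, $F/\prod_s\phi_s$ consists of some factors $(\det S_t)^{-\beta}$ and, for every $t$, a factor $(\det y_t)^{-a_t}$ with $a_t>(n-1)/2$. Hence $F$ is the Laplace transform of a measure $\mu$. The factors $(\det y_t)^{-a_t}$ ensure that $\mu$ is carried by $\PP^T$.

For (i), apply Lemmas \ref{pos} and \ref{mod} with $Q=0$ and $\ell=1$ to each factor $(\det S_t/\det U_t)^p$, which involves only $y_{t-P},\dots,y_t$. The same conclusion follows.

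It remains to construct $\{Y_t^*\}$. The density of $W(m,(2h)^{-1})$ is a constant multiple of $(\det h)^{m/2}(\det y)^{m/2-\kappa}e^{-\tr(hy)}$. So, given $\cG_0$, the law of $(Y_1,\dots,Y_T)$ is a mixture of the laws $\bigotimes_tW(m,(2h_t)^{-1})$. The mixing measure is proportional to $\prod_t(\det h_t)^{-m/2}\mu(dh)$, and integration over $y$ shows that it has mass one.

By uniqueness of Laplace transforms, the map from mixing laws to mixtures is injective. As a Borel injection between standard Borel spaces, it has a Borel inverse on its range. We may thus average over $\cG_0$, and the unconditional law of $(Y_1,\dots,Y_T)$ is such a mixture too. By stationarity, this holds on every finite interval of days. By injectivity, the mixing laws are consistent and shift invariant. Kolmogorov's theorem gives a stationary process $\{h_t\}$, and $Y_t^*=m(2h_t)^{-1}$ satisfies Definition \ref{d1}.
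\end{proof}

The remaining proofs use the following form of the paths in (\ref{infl}). For $s\ge1$, put $J_s=\sum_{j=s}^Q\cB_j(S_{s-j})$, which is zero for $s>Q$, and put $X_s=c\Omega+\sum_i\cA_i(y_{s-i})+J_s$. Then, for $t\ge1$,
\begin{equation}\label{input}
S_t=\sum_{s=1}^t\Gamma_{t-s}(X_s),\qquad\dot S_t=\sum_{s=1}^{\min(t,Q)}\Gamma_{t-s}(J_s).
\end{equation}

\begin{proof}[Proof of Theorem \ref{nec}]
(i) Take $Y_t=H_t(V,\eta_t)$. Then $Y_s=\chi\bar Y_s$, where $\chi=\|\eta_s\|^2$ and $\bar Y_s=H_s(V,\eta_s/\|\eta_s\|)$. The variable $\chi$ has the $\chi^2_N$ law and is independent of $(\bar Y_s,\{Y_t\}_{t\ne s})$. For $\lambda\ge1$, the density of $\chi/\lambda$ is at most $\lambda^{N/2}$ times that of $\chi$. So the law of the process with $Y_s$ replaced by $Y_s/\lambda$ is at most $\lambda^{N/2}$ times the original law.

Let $f$ be the density of $(Y_0,\dots,Y_T)$ given $\cG_{-1}$. Since $\dim\Sy=n\kappa$, we obtain
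\[
\lambda^{n\kappa}f(y_0,\dots,\lambda y_s,\dots,y_T)\le\lambda^{N/2}f(y_0,\dots,y_T)
\]
for almost every past and almost every $y$. Take a common null set of pasts for all $s$, $T$ and rational $\lambda$. Outside it, continuity extends the inequality to all $y$ and all $\lambda\ge1$. The logarithmic derivative at $\lambda=1$ gives
\[
n\beta-p\tr(U_s^{-1}y_s)+\sum_{t=s+1}^T\tr\big[(\alpha S_t^{-1}-pU_t^{-1})\Psi_{t-s}(y_s)\big]\le\frac N2 .
\]
Since $\tr(U_s^{-1}y_s)\le n$, this proves (\ref{slope}).

(ii) We may assume that $Q\ge1$. Take any initial values and path in (\ref{infl}), with $\ell\ge Q$. Apply (i), with a fixed admissible past, to the continuation
\[
\hat y_s=L\cA_1^{-1}(X_{s+1})\ge Ly_s,\qquad0\le s\le\ell .
\]
Since $\Psi_j=\Gamma_{j-1}\cA_1$, the resulting matrices satisfy $\hat S_t/L\to S_t$ as $L\to\infty$. Sum (\ref{slope}) over $s=0,\dots,Q-1$ and pass to the limit. This gives
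\[
\sum_{t=1}^\ell\tr\big[(\alpha S_t^{-1}-pU_t^{-1})V_t\big]\le Q\Big(\frac N2+n\alpha\Big),\qquad V_t=\sum_{s=1}^{\min(t,Q)}\Gamma_{t-s}(X_s).
\]
By (\ref{input}), $\dot S_t\le V_t\le S_t$. Also, $\alpha S_t^{-1}-pU_t^{-1}=p(S_t^{-1}-U_t^{-1})-\beta S_t^{-1}$. Hence $p\cI(\ell)\le n\beta\ell+Q(N/2+n\alpha)$. Divide by $\ell$ and let $\ell\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{filter}]
Uniqueness follows from the injectivity noted in the proof of Theorem \ref{main}. Given $Y_t^*$ and $\cG_{t-1}$, the law of $Y_t$ is $W(m,Y_t^*/m)$. Hence $E(Y_t^*\mid\cG_{t-1})=E(Y_t\mid\cG_{t-1})=\Sigma_t$.

Put $h_t=(m/2)(Y_t^*)^{-1}$. Comparing the Wishart mixture with (\ref{dens}), we see that, as functions of $y$,
\[
E\big[(\det h_t)^{m/2}e^{-\tr(h_ty)}\,\big|\,\cG_{t-1}\big]\propto\det(S_t+y)^{-p}(\det y)^{-(m-\nu_1)/2}.
\]
Bayes' formula gives, for $X\ge0$,
\[
E\big[e^{-\tr(h_tX)}\,\big|\,\cG_t\big]=\det(I+U_t^{-1}X)^{-p}\det(I+Y_t^{-1}X)^{-(m-\nu_1)/2}.
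\]
This is the stated law for $2h_t$.
\end{proof}

\subsection{Two lemmas on the recursion}

\begin{lem}\label{zero}
Let $\cD(X)=DXD'$ with $D$ invertible, and let $\cE$ be a positive map. Suppose that there are finite numbers $\delta_j\ge0$ with $\delta_j\to0$, and a number $\epsilon>0$, such that
\begin{equation}\label{cond}
(1-\delta_j)\cE\le\cD^{-j}\Gamma_j\le(1+\delta_j)\cE\quad(j\ge0),\qquad\sum_{i=1}^P\cD^{-i}\cE\cA_i\ge\epsilon\,\mathrm{id}.
\end{equation}
Then $\iota=0$.
\end{lem}

\begin{proof}
Take a path in (\ref{infl}) and extend it arbitrarily beyond $\ell$. Define
\[
M_t=\sum_{s=1}^t\cD^{-s}\cE(X_s),\qquad Z=\sum_{s=1}^Q\cD^{-s}\cE(J_s),\qquad x_t=\tr(M_t^{-1}Z).
\]
The case $j=0$ of (\ref{cond}) shows that $M_t\in\PP$. The sequence $x_t$ is nonincreasing, and $0\le x_t\le n$ for $t\ge Q$.

Fix $\delta\in(0,1)$, and choose $h\ge P$ such that $\delta_j\le\delta$ for $j\ge h$. The second part of (\ref{cond}) gives $\epsilon\cD^{-t}(y_t)\le M_{t+P}-M_t$. Put $L=1+\max_j\delta_j+1/\epsilon$. For $t\ge h+Q$, (\ref{input}) then yields
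\begin{gather*}
\cD^{-t}(\dot S_t)\le(1+\delta)Z,\qquad\cD^{-t}(S_t)\ge(1-\delta)M_{t-h},\\
\cD^{-t}(U_t)\le(1+\delta)\big[M_{t-h}+L(M_{t+h}-M_{t-h})\big].
\end{gather*}
The function $\theta\mapsto\tr\{[M_{t-h}+\theta(M_{t+h}-M_{t-h})]^{-1}Z\}$ is convex on $[0,\infty)$. Its value at $L\ge1$ is therefore at least $x_{t-h}-L(x_{t-h}-x_{t+h})$. The trace in (\ref{infl}) is unchanged when $\cD^{-t}$ is applied to $S_t$, $U_t$ and $\dot S_t$. Consequently,
\[
\tr\big[(S_t^{-1}-U_t^{-1})\dot S_t\big]\le\frac{2n\delta}{1-\delta}+L(x_{t-h}-x_{t+h}).
\]
Summation gives $\cI(\ell)\le n(h+Q)+2nhL+2n\delta\ell/(1-\delta)$. Divide by $\ell$, let $\ell\to\infty$, and then let $\delta\to0$.
\end{proof}

\begin{lem}\label{obst}
Let $A_{11}$ and $B_{11}$ be invertible. Suppose that, for every $T$, there are nonzero vectors $\xi_t$ and matrices $E_t\ge0$, $1\le t\le T$, such that
\begin{itemize}
\item[(a)] $\xi_t'\Psi_{t-s}(E_s)\xi_t=0$ for $1\le s<t\le T$;
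\item[(b)] $E_t+\sum_{i=1}^P\cA_i(E_{t-i})\in\PP$ for $P<t\le T$.
\end{itemize}
Then the model is not weakly realizable.
\end{lem}

\begin{proof}
In (\ref{slope}), take $s=0$, $y_0=L_0I$ and $y_t=I+LE_t$ for $t\ge1$. Since $S_t^{-1}\ge\xi_t\xi_t'/(\xi_t'S_t\xi_t)$,
\[
\tr\big[S_t^{-1}\Psi_t(y_0)\big]\ge\frac{\xi_t'\Psi_t(y_0)\xi_t}{\xi_t'S_t\xi_t}.
\]
By (a), the right side does not depend on $L$. It tends to one as $L_0\to\infty$, because $\Psi_t(I)\in\PP$. By (b), $U_t^{-1}\to0$ as $L\to\infty$ for $t>P$. Each term with $t\le P$ is at least $-np$. Let $L\to\infty$ and then $L_0\to\infty$. Inequality (\ref{slope}) would give $\alpha(T-P)-npP\le N/2+n\alpha$, which fails for large $T$.
\end{proof}

\subsection{Proofs for Section 4}

\begin{proof}[Proof of Theorem \ref{full}]
(i) Write $A=A_{11}$ and $B=B_{11}$. If $A=\lambda B$, then (\ref{cond}) holds with $D=B$, $\cE=\mathrm{id}$, $\delta_j=0$ and $\epsilon=c\lambda^2$. Lemma \ref{zero} and Theorem \ref{main} apply.

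Otherwise, $R=A'(B')^{-1}$ is not scalar, and its real eigenvectors lie in finitely many proper subspaces. Choose $\xi\ne0$ such that no $\xi_t=(B')^{-t}\xi$ with $1\le t\le T$ is an eigenvector of $R$. Let $E_t$ be the orthogonal projection whose kernel is spanned by $R\xi_t=A'\xi_{t+1}$. Since $A'(B')^{t-s-1}\xi_t=R\xi_s$, condition (a) of Lemma \ref{obst} holds. The kernels of $E_t$ and $AE_{t-1}A'$ are the distinct lines spanned by $R\xi_t$ and $\xi_t$. So (b) holds too.

(ii) Call a product $B_{k_1j_1}\cdots B_{k_rj_r}$ a word of lag $j_1+\dots+j_r$. Then $\Gamma_j(X)$ is the sum of $RXR'$ over all words $R$ of lag $j$. Assume that $A_{11}$, $B_{11}$ and $B_{1Q}$ are invertible, and that the words of lag $4n$ span $\mathbb R^{n\times n}$.

These conditions fail only on an algebraic set. To see that it is proper, it suffices to satisfy the spanning condition at one point. Take $B_{11}=\diag(1,\dots,n)$, and set one of $B_{21}$ and $B_{12}$ equal to $\one\one'$. For $a,b\in\{0,2,\dots,2n-2\}$, some word $B_{11}^a(\one\one')^rB_{11}^b$ with $r\ge1$ has lag $4n$. It is a positive multiple of $(B_{11}^a\one)(B_{11}^b\one)'$. These matrices span $\mathbb R^{n\times n}$, by the Vandermonde determinant.

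Under our assumptions, $\Gamma_{4n}$ maps every nonzero $X\ge0$ into $\PP$. So does $\Gamma_j$ for $j>4n$, because $\Gamma_j\ge\cB_1\Gamma_{j-1}$. Consider the companion map
\[
\mathbf B(z_1,\dots,z_Q)=\Big(\sum_j\cB_j(z_j),z_1,\dots,z_{Q-1}\Big).
\]
A nonzero positive semidefinite initial state gives some $J_s\ne0$, since $B_{1Q}$ is invertible. By (\ref{input}), a power of $\mathbf B$ maps every such state into $\PP^Q$.

We now use the Perron--Frobenius theorem for cones (Berman and Plemmons, 1994, Chapter 1). If a linear map preserves a proper cone and some power maps its nonzero elements into the interior, then the spectral radius $\rho>0$ is a simple, strictly dominant eigenvalue. Its right and left eigenvectors are interior to the cone and its dual.

Since $\Gamma_j(X)$ is the first component of $\mathbf B^j(X,0,\dots,0)$, it follows that
\[
\rho^{-j}\Gamma_j(X)\to\cE(X):=\tr(R_1X)R_2\qquad\text{for some }R_1,R_2\in\PP.
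\]
For $X\ge0$, $\cE(X)$ is bounded below by a positive multiple of $\|X\|I$. This gives the first part of (\ref{cond}) with $D=\sqrt\rho\,I$. As $A_{11}$ is invertible, it gives the second part as well. Lemma \ref{zero} and Theorem \ref{main} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{diag}]
\emph{Sufficiency.} For each asset $a$, choose $d_a$ with the sign of $B_{11,aa}$ such that $u_a=(B_{kj,aa}d_a^{-j})_{k,j}$ is a unit vector. This determines $d_a$, and $u_a(1,1)>0$. Two assets are in the same class exactly when $u_a=u_b$.

Let $D=\diag(d_1,\dots,d_n)$. Then $\cD^{-j}\Gamma_j(X)=G_j\circ X$, where
\[
\sum_{j\ge0}G_{j,ab}\,\theta^j=\Big(1-\sum_{k,j}u_a(k,j)u_b(k,j)\theta^j\Big)^{-1}.
\]
Suppose that the polynomial on the right vanishes at a complex $\theta$ with $|\theta|\le1$. Equality in the Cauchy--Schwarz inequality gives $u_b(k,j)\theta^j=u_a(k,j)$ for all $k,j$. The first coordinate forces $\theta>0$, and the norms force $\theta=1$. Hence $u_a=u_b$, and in that case the zero is simple.

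It follows that $G_{j,ab}\to0$ for assets in different classes, and $G_{j,ab}\to1/\sum_{k,i}i\,u_a(k,i)^2$ within a class. Call the limit $G_\infty$. The entry $G_{j,ab}$ depends only on the classes of $a$ and $b$. Viewed as a matrix indexed by classes, $G_j$ thus converges to a positive definite diagonal matrix. Therefore
\[
(1-\delta_j)G_\infty\le G_j\le(1+\delta_j)G_\infty
\]
with finite $\delta_j\to0$. By the Schur product theorem, the first part of (\ref{cond}) holds with $\cE(X)=G_\infty\circ X$.

The map $\sum_i\cD^{-i}\cE\cA_i$ is entrywise multiplication by a block diagonal matrix. Since $d_a/B_{11,aa}$ is constant on a class $C$, the block on $C$ is a combination of the matrices $v_{ki}^C(v_{ki}^C)'$ with positive coefficients. Under (\ref{rank}), each block dominates a positive multiple of the matrix of ones on $C$. So the whole matrix dominates a positive multiple of $\one\one'$. This is the second part of (\ref{cond}), and Lemma \ref{zero} and Theorem \ref{main} apply.

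\emph{Necessity.} Suppose that (\ref{rank}) fails on $C$. Among the vectors $w$ supported in $C$ which are orthogonal to all $v_{ki}^C$ and satisfy $\sum_aw_a\ne0$, choose one with minimal support $C_0$.

The vectors supported in $C_0$ and orthogonal to all $v_{ki}^C$ form a line. Otherwise, one of them would be nonzero with coordinate sum zero, and subtracting a multiple of it from $w$ would reduce the support. Hence the restrictions of the $v_{ki}^C$ to $C_0$ span $w^\perp\subset\mathbb R^{C_0}$. As $w$ has no zero entry on $C_0$, the vectors $v_{ki}^C\circ w$ span $\{x\in\mathbb R^{C_0}:\sum_ax_a=0\}$. Together with $w$, they span $\mathbb R^{C_0}$.

Write $B=B_{11}$, let $\one_{C_0}$ be the indicator vector of $C_0$, and set
\[
\xi_t=B^{-t}\one_{C_0},\qquad E_t=B^tww'B^t+I-\diag(\one_{C_0}).
\]
The map $\Psi_j$ is a sum of maps $X\mapsto RXR'$. Each $R$ is diagonal, and on $C$ it is a scalar multiple of some $B^j\diag(v_{ki}^C)$. For $j=t-s$, the vector $R\xi_t$ is therefore supported in $C_0$ and orthogonal to $B^sw$. This proves (a) of Lemma \ref{obst}.

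The range of the matrix in (b) contains the coordinate vectors outside $C_0$, the vector $B^tw$, and all the vectors $A_{ki}B^{t-i}w=B^t(v_{ki}^C\circ w)$. These span $\mathbb R^n$, so (b) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lm}]
The law (\ref{dens}) is obtained by drawing $Y_t$ from $W(\nu_1,Z^{-1})$ with $Z\sim W(\nu_2,S_t^{-1})$. Since $S_{t,aa}/(Z^{-1})_{aa}$ has the $\chi^2_{\nu_2-n+1}$ law (Muirhead, 1982, Chapter 3), the process $\{Y_{t,aa}\}$ follows the one-dimensional model with degrees of freedom $(\nu_1,\nu_2-n+1)$. Weak realizability passes to this process, so we may assume that $n=1$.

Put $\psi_j=c\Pi_j$ and $\mu_0=\sum_j\psi_j$. Then $0<\mu_0\le c=(\alpha-1)/\beta$, so we can fix $r>\beta/\alpha$ with $r\mu_0<1$. Define the summable sequence
\[
u_t=\psi_t+r\sum_{0<s<t}\psi_{t-s}u_s,\qquad t\ge1.
\]

Suppose that the process is weakly realizable. The proof of Theorem \ref{nec}(i) used neither stationarity nor finite order, so (\ref{slope}) holds with $\Psi_j=\psi_j$. Take $s=0$, $y_0=L$ and $y_t=1+Lru_t$. Then $S_t=Lu_t+O(1)$. Letting $L\to\infty$ and then $T\to\infty$ gives
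\[
\Big(\alpha-\frac p{1+r}\Big)\sum_{t:\,\psi_t>0}\frac{\psi_t}{u_t}<\infty .
\]
The first factor is positive. Hence, for every $\epsilon>0$, there is $t_0$ such that $\psi_t\le\epsilon u_t$ for $t>t_0$.

We rule this out with truncated exponential weights, in the spirit of Foss and Korshunov (2007). Fix $\mu\in(\mu_0,1/r)$. For $\theta>0$, the sum $\sum_te^{\theta\min(t,x)}\psi_t$ increases continuously from $\mu_0$ to infinity as $x$ runs over $[0,\infty)$. Choose $x$ such that it equals $\mu$, and put $b=\sum_te^{\theta\min(t,x)}u_t<\infty$. The weights are submultiplicative, so $b\le\mu+r\mu b$. It follows that
\[
\mu\le e^{\theta t_0}\mu_0+\epsilon b\le e^{\theta t_0}\mu_0+\frac{\epsilon\mu}{1-r\mu}.
\]
Letting $\theta\to0$ and then $\epsilon\to0$ gives $\mu\le\mu_0$, a contradiction.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

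Ahn, J. Y., Jeong, H. and W\"uthrich, M. V. (2024). An observation-driven state-space model for claims size modeling. arXiv:2412.21099.

Barndorff-Nielsen, O. E. and Shephard, N. (2002). Econometric analysis of realized volatility and its use in estimating stochastic volatility models. \emph{J. R. Stat. Soc. Ser. B} \textbf{64}, 253--280.

Barndorff-Nielsen, O. E. and Shephard, N. (2004). Econometric analysis of realized covariation: high frequency based covariance, regression, and correlation in financial economics. \emph{Econometrica} \textbf{72}, 885--925.

Berman, A. and Plemmons, R. J. (1994). \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM.

Broman, E. I., H\"aggstr\"om, O. and Steif, J. E. (2006). Refinements of stochastic domination. \emph{Probab. Theory Related Fields} \textbf{136}, 587--603.

Drost, F. C. and Werker, B. J. M. (1996). Closing the GARCH gap: continuous time GARCH modeling. \emph{J. Econometrics} \textbf{74}, 31--57.

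Foss, S. and Korshunov, D. (2007). Lower limits and equivalences for convolution tails. \emph{Ann. Probab.} \textbf{35}, 366--383.

Golosnoy, V., Gribisch, B. and Liesenfeld, R. (2012). The conditional autoregressive Wishart model for multivariate stock market volatility. \emph{J. Econometrics} \textbf{167}, 211--223.

Hansen, P. R. and Tong, C. (2026). Tweedie's formula and score-driven updating. arXiv:2605.15902.

Lieb, E. H. and Ruskai, M. B. (1974). Some operator inequalities of the Schwarz type. \emph{Adv. Math.} \textbf{12}, 269--273.

Meddahi, N. (2003). ARMA representation of integrated and realized variances. \emph{Econom. J.} \textbf{6}, 335--356.

Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

Nelson, D. B. (1990). ARCH models as diffusion approximations. \emph{J. Econometrics} \textbf{45}, 7--38.

Opschoor, A., Janus, P., Lucas, A. and van Dijk, D. (2018). New HEAVY models for fat-tailed realized covariances and returns. \emph{J. Bus. Econom. Statist.} \textbf{36}, 643--657.

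Runggaldier, W. J. and Spizzichino, F. (2001). Sufficient conditions for finite dimensionality of filters in discrete time: a Laplace transform-based approach. \emph{Bernoulli} \textbf{7}, 211--221.

Uhlig, H. (1997). Bayesian vector autoregressions with stochastic volatility. \emph{Econometrica} \textbf{65}, 59--73.

Wang, Y. (2002). Asymptotic nonequivalence of GARCH models and diffusions. \emph{Ann. Statist.} \textbf{30}, 754--783.

Widder, D. V. (1941). \emph{The Laplace Transform}. Princeton University Press.

Windle, J. and Carvalho, C. M. (2014). A tractable state-space model for symmetric positive-definite matrices. \emph{Bayesian Anal.} \textbf{9}, 759--792.

Zhou, J., Jiang, F., Zhu, K. and Li, W. K. (2019). Time series models for realized covariance matrices based on the matrix-F distribution. arXiv:1903.12077.

\endgroup
\end{document}
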